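# PERFORMANCE BOUNDS FOR THE KERNEL ESTIMATE WHEN THE KERNEL DEPENDS UPON THE DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study kernel density estimates on $\mathbb R^d$ whose kernel, subject only to $\int|K|\le M$, is chosen with full knowledge of the sample and of the density $f$. Suppose that $f$ has a moment of order greater than $d$ and satisfies an $L_1$ Hölder condition of some positive order. We prove that the expected $L_1$ error is at least $c(M)$ times that of the best nonrandom kernel, minus a term $O(\sqrt{\log n/n})$. The constant $c(M)>0$ depends upon neither $f$ nor $d$, and it must decrease at least exponentially in $M$. In particular, Devroye's lower bound extends, with such a constant and remainder, to all these data-dependent kernels. A weaker comparison holds when the Hölder condition is replaced by finite entropy.

**KEY WORDS AND PHRASES.** Density estimation, $L_1$ error, data-dependent kernel, lower bounds, idempotents, mutual information.

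**AMS SUBJECT CLASSIFICATIONS.** 62G07, 60E15, 42A85.

## 1. Introduction.

Let $X=(X_1,\dots,X_n)$ be an iid sample from a density $f$ on $\mathbb R^d$, with empirical measure $\mu_n$. A kernel is a real integrable function $K$, and the corresponding estimate is

$$K*\mu_n(x)=\frac1n\sum_{i=1}^nK(x-X_i).$$

We write $\|\cdot\|$ for the $L_1$ norm, $\varphi$ for the characteristic function of $f$, and $\varphi_n$ for that of $\mu_n$.

How small can $\|K*\mu_n-f\|$ be made for a given $f$? On the real line, Devroye (1988a) bounded its expected value from below in terms of $n$, $\int\sqrt f$ and $|\varphi|$. He allowed the shape of the kernel to vary with $n$, under the condition $\|K\|\le M$ and some regularity assumptions. His theorem is an $L_1$ counterpart of the $L_2$ theory of Watson and Leadbetter (1963) and Davis (1977). Distribution-free bounds appear in Devroye and Penrod (1984) and Devroye (1989).

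Such bounds are meant to show when no kernel estimate can do well. However, they all require a nonrandom kernel, whereas in practice the smoothing factor, and often the shape of the kernel, are computed from the data. The literature on automatic choices is mostly concerned with upper bounds: a data-based rule does nearly as well as the best nonrandom member of some family. See Devroye and Lugosi (2001) and Goldenshluger and Lepski (2011) for $L_1$, and Rigollet (2006) and Efromovich (2008) for $L_2$. These results do not tell us whether a data-dependent kernel can do much *better* than every nonrandom one.

When only a smoothing factor is selected, the question can be approached with a grid of values and the concentration of the error about its mean (for which see Devroye, 1988b). This approach fails for the class of all kernels with $\|K\|\le M$. A kernel whose Fourier transform equals $\varphi/\varphi_n$ on a set of frequencies removes all the sampling error there. As section 6 shows, this can essentially be done on nearly all the frequencies that matter, at a vanishing cost in $\|K\|$.

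We prove that, under a tail condition and a weak smoothness condition, the gain is nevertheless at most a constant factor, apart from a remainder of order $\sqrt{\log n/n}$. To our knowledge, no such lower bound was available for data-dependent signed kernels of unrestricted shape. The comparison is with the best nonrandom kernel itself, so it remains sharp in order when the characteristic function bound is not.

The mechanism is as follows. The Fourier transform of a kernel with $\|K\|\le M$ cannot drop abruptly from one to zero. It needs a transition region comparable in size to the region that it reproduces. In the transition region, the signal is too weak to be used for cancelling noise.

## 2. The main results.

For $M\ge1$, define

$$L_n(M)=\mathbf E\inf_{\|K\|\le M}\|K*\mu_n-f\|,\qquad R_n(M)=\inf_{\|K\|\le M}\mathbf E\|K*\mu_n-f\|,$$

$$Q_n(M)=\inf_{\|K\|\le M}\left(\|K*f-f\|+\frac1{\sqrt n}\int\sqrt{K^2*f}\right).$$

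Every rule for choosing a kernel with $\|K\|\le M$, even one that knows $f$, has expected error at least $L_n(M)$. The quantity $R_n(M)$ is the best performance of a nonrandom kernel. The quantity $Q_n(M)$ is its usual upper bound in terms of bias and standard deviation. Thus

$$L_n(M)\le R_n(M)\le Q_n(M)\le 1 .$$

We do not insist that $\int K=1$. This is harmless, since a kernel with $\|K*f-f\|=b$ has $|\int K-1|\le b$ and can be normalized.

The following conditions on $f$ will be used.

- **H1.** $\int|x|^pf(x)\,dx<\infty$ for some $p>d$.
- **H2.** $\int|f(x+u)-f(x)|\,dx=O(|u|^\alpha)$ as $u\to0$, for some $\alpha>0$.
- **H3.** $\int f\log_+f<\infty$.

H1 is the customary sufficient condition for $\int\sqrt f<\infty$. H2 allows for jumps and for unbounded densities.

**THEOREM 1.** *Assume H1 and H2. For all $n\ge2$ and $M\ge1$,*

$$R_n(2M-1)\le Q_n(2M-1)\le C_M\left(L_n(M)+C_f\sqrt{\frac{\log n}{n}}\right).$$

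*Here $C_M=(2M)^{cM}$ for a universal constant $c$, and $C_f$ depends upon $f$ only.*

Smoothness is not needed if we only wish to compare rates.

**THEOREM 2.** *Assume H1 and H3, and fix $M\ge1$. Then*

$$Q_n(2M-1)\le C_ML_n(M)+O\big((\log n/n)^{1/3}\big).$$

*Moreover, for a constant $C'_M$ depending upon $M$ only,*

$$Q_n(4M^2)\le C'_M\big(L_n(M)+L_{n^2}(M)\big)+O\big(\sqrt{\log n/n}\big).$$

*Consequently, if $r_n$ is nonincreasing and $r_n\ge\sqrt{\log n/n}$, then $L_n(M)=O(r_n)$ for some $M$ if and only if $R_n(M)=O(r_n)$ for some $M$.*

Both theorems are proved in section 4. Their remainders dominate when the best rate is $O(\sqrt{\log n/n})$. Section 5 treats the standard univariate examples in that range, including the normal density. Section 6 shows that $C_M$ must grow at least exponentially.

## 3. Discussion of Theorem 1.

Unless stated otherwise, H1 and H2 hold in this section. We will often use the inequality

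$$\int\sqrt{K^2*u}\ \ge\ \|K\|_2\int\sqrt u\qquad(u\ge0).\tag{1}$$

It follows from Jensen's inequality for the density $K^2/\|K\|_2^2$, and by truncation when $K\notin L_2$.

**The characteristic function bound.** Let $\Phi(u)$ be the measure of $\{|\varphi|\ge u\}$. If $\|K*f-f\|\le u$, then $|\hat K|\ge1/2$ on $\{|\varphi|\ge2u\}$. As in Devroye (1988a), Parseval's identity together with (1) gives

$$Q_n(\infty)\ge\Psi_n\stackrel{\rm def}{=}\inf_{u>0}\max\left(u,\ \frac{\int\sqrt f\,\sqrt{\Phi(2u)}}{2\sqrt{(2\pi)^dn}}\right).$$

For $d=1$, this is at least as large as Devroye's bound. Theorem 1 yields

$$L_n(M)\ge \Psi_n/C_M-C_f\sqrt{\log n/n}.\tag{2}$$

For example, let $d=1$ and $|\varphi(t)|\ge c|t|^{-\beta}$ for large $|t|$, as for the gamma density with shape $\beta$. Then no data-dependent kernels of bounded $L_1$ norm can improve upon the rate $n^{-\beta/(2\beta+1)}$. For the uniform density, the corresponding rate is $n^{-1/3}$. □

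**Densities with a large tail.** Suppose that H1 is weakened to the existence of a moment of some positive order. Then (2) still holds with $\int\sqrt f$ replaced by any fixed smaller number, on which $C_f$ may depend. This includes the case $\int\sqrt f=\infty$. The proof is given with that of Theorem 1. □

**A case in which $\Psi_n$ is too small.** Let $f$ be uniform on the unit disc, so that $\varphi(t)=2J_1(|t|)/|t|=O(|t|^{-3/2})$. Then $\Psi_n=O(n^{-3/10})$.

Take a smooth radial $\chi\ge0$, not identically zero, supported in $1\le|t|\le2$, and let $\hat w(t)=\chi(t/T)\varphi(t)$. The function $w$ is bounded uniformly in $T$. For large $T$, Parseval's identity and the asymptotics of $J_1$ give

$$\int fw\ge c/T,\qquad \Big|\int(K*f)w\Big|\le C\|K\|_2/T^2.$$

Taking $T$ to be a large multiple of $1+\|K\|_2$, we obtain $\|K*f-f\|\ge c/(1+\|K\|_2)$. By (1), $Q_n(\infty)\ge cn^{-1/4}$. The box kernel attains this rate, so $L_n(M)$ is of exact order $n^{-1/4}$ for every fixed $M$. □

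**Bounds for individual samples.** Changing one observation changes $\inf_{\|K\|\le M}\|K*\mu_n-f\|$ by at most $2M/n$. By McDiarmid's (1989) inequality, with probability at least $1-n^{-2}$,

$$\|K*\mu_n-f\|\ge Q_n(2M-1)/C_M-(C_f+2M)\sqrt{\log n/n}$$

simultaneously for all $K$ with $\|K\|\le M$. Almost surely, this holds for all large $n$. □

**Slowly growing norms.** If $M_n=o(\log n/\log\log n)$, then $C_{M_n}=n^{o(1)}$. Hence $Q_n(\infty)\ge n^{-a}$ with $a<1/2$ implies $L_n(M_n)\ge n^{-a-o(1)}$. □

## 4. Some technical lemmas.

Starting from a good random kernel $K_X$, we construct a good nonrandom one. We first show that $\bar K=\mathbf EK_X$ has small bias. Next we show that $\bar K-\bar K*\bar K$ has small variance, apart from a piece of small $L_1$ norm. Lemma 1 transfers this property to $\bar K$, and a Neumann series removes the exceptional piece.

Lemma 1 is related to Cohen's (1960) idempotent theorem and its quantitative form in Green and Sanders (2008). The idea of comparing an idempotent with its modulations is found in Amemiya and Itô (1964). We need a version valid for a general class of norms.

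**LEMMA 1.** *Let $N$ be a $[0,\infty]$-valued seminorm on complex $L_1(\mathbb R^d)$. Suppose that $|K|\le|H|$ implies $N(K)\le N(H)$, and that $N(K*H)\le N(K)\|H\|$ for all $K,H$. If $M\ge1$, $\|K\|\le M$ and $N(K)<\infty$, then*

$$N(K)\le\Gamma\,N(K-K*K),\qquad \Gamma=2(26M^2)^{4M}.$$

PROOF. Put $D=K-K*K$. We show by induction on $j$ that

$$\|K\|\le\min(M,\tfrac12+\tfrac j4)\quad\text{implies}\quad N(K)\le2(26M^2)^jN(D).$$

If $\|K\|\le1/2$, then $N(K)\le N(D)+N(K)/2$, which suffices.

Let $\|K\|>1/2$. Write $K_s(x)=e^{is\cdot x}K(x)$, and define $D_s$ likewise, so that $D_s=K_s-K_s*K_s$. The function $s\mapsto\|K_s-K\|$ is continuous and vanishes at $0$. It is at least $\int|K(x)|(1-\cos s\cdot x)\,dx$, which tends to $\|K\|$ as $|s|\to\infty$. We may therefore choose $s$ so that $U=K_s-K$ has $\|U\|=1/2$.

In a commutative algebra,

$$(p-q)-(p-q)^3=(p-p^2)(1+p-3q)-(q-q^2)(1+q-3p).$$

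With $p=K_s$ and $q=K$, this gives $N(U-U*U*U)\le10MN(D)$. Since $N(U*U*U)\le N(U)/4<\infty$, we have $N(U)\le14MN(D)$.

Now set $P=K\,|e^{is\cdot x}-1|/2$ and $K'=K-P$. Then $|P|=|U|/2$ and $|K'|=|K|-|P|$. Hence

$$N(P)\le7MN(D),\qquad \|K'\|=\|K\|-\tfrac14 .$$

Also $K'-K'*K'=D-P+P*(K+K')$, so that $N(K'-K'*K')\le22M^2N(D)$. By the induction hypothesis,

$$N(K)\le N(P)+N(K')\le\big(7M+44M^2(26M^2)^{j-1}\big)N(D)\le2(26M^2)^jN(D).$$

Take $j=\lceil4M-2\rceil$. □

From now on, $n\ge2$ and $m=\lfloor n/2\rfloor$. For $\kappa\ge1$, we call a measurable random kernel $K_X$ **$(M,\kappa)$-tame** if it is a symmetric function of the sample, it is supported in a nonrandom ball $\Omega$ centered at the origin, and

$$\|K_X\|\le M,\qquad |\Omega|\,\|K_X\|_2^2\le M^2e^\kappa .$$

To such a kernel we attach a random pair $W=(Y,s)$. Given $X$, the pair has density $(sK_X(y))_+/M$ on $\Omega\times\{-1,1\}$, and it equals $(0,0)$ with the remaining probability. For bounded $G$,

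$$\mathbf E\int K_X(y)G(y,X)\,dy=M\,\mathbf E\{sG(Y,X)\}.\tag{3}$$

The variables $Z$ and $Z'$ have density $f$ and are independent of each other and of $(W,X)$.

The next lemma uses the mutual information method of Russo and Zou (2016), Xu and Raginsky (2017), and Bu, Zou and Veeravalli (2020). The use of exchangeability is similar to that in entropy proofs of de Finetti's theorem (Gavalakis and Kontoyiannis, 2021).

**LEMMA 2.** *Let $K_X$ be $(M,\kappa)$-tame, and put $\Delta=4\sqrt{\kappa/n}$.*

*(i) If $j\le m+1$ and $|G|\le1$, then*

$$|\mathbf EG(W,X_1,\dots,X_{j-1},X_j)-\mathbf EG(W,X_1,\dots,X_{j-1},Z)|\le\Delta .$$

*(ii) Let $q$ be bounded. Suppose that, for every $y$, $\mathbf Eq(y,X)\le\lambda$ and changing one observation changes $q(y,X)$ by at most $c$. Then $\mathbf Eq(Y,X)\le\lambda+2c\sqrt{n\kappa}$.*

PROOF. Consider the reference law with density $1/(3|\Omega|)$ on $\Omega\times\{-1,1\}$ and mass $1/3$ at $(0,0)$. By Jensen's inequality, the conditional law of $W$ has relative entropy at most $\log(3e^\kappa+3)\le3\kappa$ with respect to it. Therefore the mutual information satisfies $I(W;X)\le3\kappa$.

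Put $I_j=I(X_j;W,X_1,\dots,X_{j-1})$. By independence and the chain rule, $\sum_jI_j=I(W;X)$. By symmetry,

$$I_j=I(X_{j+1};W,X_1,\dots,X_{j-1})\le I_{j+1}.$$

Thus $I_j\le3\kappa/(n-m)\le6\kappa/n$ for $j\le m+1$. Pinsker's inequality bounds the difference in (i) by $\sqrt{2I_j}\le\Delta$.

For (ii), the bounded difference inequality gives $\mathbf Ee^{\theta(q(y,X)-\lambda)}\le e^{\theta^2nc^2/8}$ for all $y$ and all $\theta>0$. The variational formula for relative entropy then gives

$$\theta(\mathbf Eq(Y,X)-\lambda)\le3\kappa+\theta^2nc^2/8 .$$

Optimize over $\theta$. □

Fix a bounded set $F$ on which $f$ is bounded, with $\int_Ff>0$. For a number $\tau\in(0,1]$ to be chosen in the next lemma, put

$$g=f1_F,\qquad\tilde g(x)=g(x)+\tau e^{-|x|},\qquad V(K)=\int\sqrt{|K|^2*\tilde g},$$

$$N_\lambda(K)=\inf_{K=K_1+K_2}\big(V(K_1)/\lambda+\|K_2\|\big)\qquad(\lambda>0).$$

The functional $V$ is monotone in $|K|$. By Minkowski's inequality it is a seminorm with $V(K*H)\le V(K)\|H\|$. Hence $N_\lambda$ is a finite seminorm satisfying the hypotheses of Lemma 1.

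**LEMMA 3.** *There are $\tau\in(0,1]$ and $C_0\ge1$, depending only upon $f$ and $F$, with the following property. For every real, compactly supported $A\in L_2$ and all $\lambda,t>0$, there is a measurable function $a(x,z)$ such that, for all $x,y,z'$,*

$$|a|\le C_0\lambda,\qquad\int a(x,z)^2f(z)\,dz\le1,\qquad\int|a(y+z,z)|f(z)\,dz\le\lambda,\tag{4}$$

$$\int|a(y+z,z)\,a(y+z,z')|f(z)\,dz\le C_0\lambda/t,\tag{5}$$

*and such that $h(y)=\int a(y+z,z)f(z)\,dz$ satisfies*

$$\int Ah\ge\lambda N_\lambda(A)/4-t\|A\|.\tag{6}$$

PROOF. In this proof, $c$ and $C$ depend only upon $f$ and $F$. For $\zeta>0$ and a function $0\le B\le|A|$, define positive functions $\omega$ and $\sigma$ by

$$\omega^2=\zeta^2+B^2*e^{-|\cdot|},\qquad\sigma^2=B^2*g+\tau\omega^2=\tau\zeta^2+B^2*\tilde g .$$

We have $e^{-|z|/2}\le\omega(y+z)/\omega(y)\le e^{|z|/2}$. Also $\sqrt\tau\,\omega\le\sigma\le C\omega$, because $g\le Ce^{-|\cdot|}$. Therefore, with constants not depending upon $\tau$,

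$$\int\frac{g(z)}{\sigma(y+z)}dz\ge\frac c{\omega(y)},\qquad\int\frac{\tau e^{-|z|}}{\sigma(y+z)}dz\le\frac{C\sqrt\tau}{\omega(y)} .$$

Fix $\tau$ so that $C\sqrt\tau\le c$. The functions

$$k(y)=B(y)\int\frac{\tilde g(z)}{\sigma(y+z)}dz,\qquad k_0(y)=B(y)\int\frac{g(z)}{\sigma(y+z)}dz$$

then satisfy

$$k/2\le k_0\le k,\qquad cB/\omega\le k_0\le CB/\omega.\tag{7}$$

If $N_\lambda(A)=0$, take $a=0$. Otherwise, since $V(A)<\infty$, we can choose $\zeta$ so small that

$$\int\min\Big(\sqrt\tau\zeta,\sqrt{A^2*\tilde g}\Big)\le\lambda N_\lambda(A)/2 .$$

On the set $\{0\le B\le|A|\}$, consider

$$\mathcal G(B)=\int(\sigma-\sqrt\tau\zeta)+\lambda\int(|A|-B).$$

For $u,v\ge0$ we have $\sqrt{u^2+v^2}-v\ge u-\min(u,v)$. It follows that

$$\mathcal G(B)\ge V(B)+\lambda\big\||A|-B\big\|-\lambda N_\lambda(A)/2\ge\lambda N_\lambda(A)/2 .$$

The functional $\mathcal G$ is convex and $L_2$-continuous on a weakly compact convex set, so it has a minimizer $B$. Its derivative in an admissible direction $P$ is $\int P(k-\lambda)$; the difference quotients of $\sigma$ are dominated by the integrable function $\sqrt{A^2*\tilde g}$. Thus, almost everywhere, $B=0$ where $k>\lambda$, and $B=|A|$ where $k<\lambda$.

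Since $k=0$ where $B=0$, we may assume that $k\le\lambda$ everywhere, after changing $B$ on a null set. Moreover,

$$\int Bk=\int\frac{\sigma^2-\tau\zeta^2}{\sigma}\ge\int(\sigma-\sqrt\tau\zeta),$$

and therefore

$$\int|A|k=\int Bk+\lambda\int(|A|-B)\ge\mathcal G(B)\ge\lambda N_\lambda(A)/2 .\tag{8}$$

Define

$$a(x,z)=1_F(z)\,\frac{\big(B\,1_{\{k_0>t\}}\operatorname{sign}A\big)(x-z)}{\sigma(x)} .$$

Then $h=k_01_{\{k_0>t\}}\operatorname{sign}A$, so (6) follows from (7) and (8). The last two inequalities in (4) follow from $B^2*g\le\sigma^2$ and $k_0\le\lambda$.

For $z\in F$ we have $\sigma(x)\ge c\,\omega(x-z)$. By (7),

$$|a(x,z)|\le C\big(k_01_{\{k_0>t\}}\big)(x-z)\le C\min\big(\lambda,\ k_0(x-z)^2/t\big).$$

This gives the first inequality in (4). Finally, for every $u$,

$$\int_Fk_0(u+z)^2f(z)\,dz\le\frac C{\omega(u)^2}\int B(u+z)^2e^{-|z|}dz\le C .$$

Taking $u=y-z'$ proves (5). □

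The next lemma shows that a random kernel which passes little noise has a mean with small $N_\lambda$ norm.

**LEMMA 4.** *Let $A_X$ be $(M,\kappa)$-tame, with $A=\mathbf EA_X$ and $\mathbf E\|A_X*(\mu_n-f)\|\le\varepsilon$. If $\Lambda\ge2$ and $0<\lambda\le\sqrt n/C_0$, then*

$$N_\lambda(A)\le\frac{16M}\Lambda+\frac\Lambda\lambda\big(12\sqrt n\,\varepsilon+160\,C_0M\sqrt\kappa\big).$$

PROOF. Take $a$ from Lemma 3 with $t=4C_0\sqrt\kappa$, and let $(Y,s)$ be the pair attached to $A_X$. Put $\bar a(x)=\mathbf Ea(x,Z)$. By (4), $|\bar a|\le1$ and $\mathbf E(a(x,Z)-\bar a(x))^2\le1$. Let $\ell(u)=\max(-\Lambda,\min(u,\Lambda))$, and define

$$S_j(x)=\frac1{\sqrt n}\sum_{i\le j}\big(a(x,X_i)-\bar a(x)\big),\qquad w=\ell(S_m).$$

The test function $w$ uses only half of the sample, which allows us to apply Lemma 2(i). Since $|w|\le\Lambda$, formula (3) gives

$$\Lambda\varepsilon\ge\mathbf E\int w\cdot\big(A_X*(\mu_n-f)\big)=\frac Mn\sum_{i=1}^ne_i,\qquad e_i=\mathbf E\big\{s\big(w(Y+X_i)-w(Y+Z)\big)\big\}.\tag{9}$$

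For $i>m$, symmetry and Lemma 2(i) with $j=m+1$ give $|e_i|\le\Lambda\Delta$. For $i\le m$, symmetry gives $e_i=e_m$.

Write $S=S_{m-1}(Y+Z)$ and $\beta=a(Y+Z,Z)/\sqrt n$. In $\mathbf E\{sw(Y+X_m)\}$, replace every occurrence of $X_m$ by $Z$, including the one inside $w$, and then drop the centering of the last summand. This gives

$$\mathbf E\{sw(Y+X_m)\}\ge\mathbf E\{s\,\ell(S+\beta)\}-\Lambda\Delta-n^{-1/2}.$$

In $\mathbf E\{sw(Y+Z)\}$, replace $X_m$ by $Z'$ and then drop the last summand altogether. This gives

$$\mathbf E\{sw(Y+Z)\}\le\mathbf E\{s\,\ell(S)\}+\Lambda\Delta+n^{-1/2}.$$

By (4), $|\beta|\le1\le\Lambda/2$. Hence

$$|\ell(S+\beta)-\ell(S)-\beta|\le|\beta|1_{\{|S|>\Lambda/2\}}\le2|\beta S|/\Lambda .$$

It follows that

$$e_m\ge\mathbf E\{s\beta\}-2\mathbf E|\beta S|/\Lambda-3\Lambda\Delta .$$

By (3), $M\mathbf E\{s\beta\}=n^{-1/2}\int Ah$. Also $\mathbf E|\beta S|=n^{-1/2}\mathbf Eq(Y,X)$, where

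$$q(y,X)=\int|a(y+z,z)|\,|S_{m-1}(y+z)|\,f(z)\,dz .$$

By (4), $\mathbf Eq(y,X)\le\lambda$ for each $y$. By (5), changing one observation changes $q(y,X)$ by at most $2C_0\lambda/(t\sqrt n)$. Lemma 2(ii) and our choice of $t$ give $\mathbf Eq(Y,X)\le2\lambda$.

Insert these estimates in (9), and use $m/n\ge1/3$. We obtain

$$\int Ah\le4M\lambda/\Lambda+3\Lambda\sqrt n\,\varepsilon+36M\Lambda\sqrt\kappa .$$

The lemma now follows from (6) and $\|A\|\le M$. □

### Construction of a nonrandom kernel.

In what follows, the universal constant $c$ in $C_M=(2M)^{cM}$ may increase from line to line.

**LEMMA 5.** *Let $M\ge1$, and let $K_X$ be $(M,\kappa)$-tame with $\mathbf E\|K_X*\mu_n-f\|\le\varepsilon$. Put*

$$\rho=C_M\big(\varepsilon+C_0\sqrt{(d+1)\kappa/n}\big).$$

*If $\rho\le1/C_0$, there is a nonrandom kernel $H$ with*

$$\|H\|\le2M-1,\qquad\|H*f-f\|+V(H)/\sqrt n\le\rho .$$

PROOF. Let $\bar K=\mathbf EK_X$, and let $\delta$ be the unit mass at the origin. For a nonrandom function $w$ with $|w|\le1$, formula (3) and Lemma 2(i) give

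$$\Big|\mathbf E\int w\cdot(K_X*\mu_n)-\int w\cdot(\bar K*f)\Big|=M\big|\mathbf E\{s(w(Y+X_1)-w(Y+Z))\}\big|\le M\Delta .$$

Hence $b\stackrel{\rm def}=\|\bar K*f-f\|\le\varepsilon+M\Delta$.

The random kernel $A_X=(\delta-\bar K)*K_X$ is $(M_1,\kappa_1)$-tame, with $M_1=M(M+1)$ and $\kappa_1=(d+1)\kappa$. Its mean is $A=\bar K-\bar K*\bar K$. We now use the commutativity of convolution, as Goldenshluger and Lepski (2011) do for upper bounds:

$$A_X*(\mu_n-f)=(\delta-\bar K)*(K_X*\mu_n-f)+(\delta-K_X)*(f-\bar K*f).$$

The expected norm of the left side is therefore at most $\varepsilon_1=(M+1)(\varepsilon+b)$.

With $\Gamma$ as in Lemma 1, choose

$$\Lambda=128M_1\Gamma,\qquad\lambda=8\Gamma\Lambda\big(12\sqrt n\,\varepsilon_1+160\,C_0M_1\sqrt{\kappa_1}\big).$$

For a suitable universal $c$, we have $2b+\lambda/\sqrt n\le\rho$. In particular, Lemma 4 applies, and it gives $N_\lambda(A)\le1/(4\Gamma)$. By Lemma 1, $N_\lambda(\bar K)\le1/4$.

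Thus $\bar K=K_1+K_2$ with $V(K_1)\le\lambda/2$ and $\|K_2\|\le1/2$. Replace $K_i$ by $\bar K|K_i|/(|K_1|+|K_2|)$, with $0/0=0$. This does not increase $|K_i|$. We may therefore assume that both parts are real and that $\|K_1\|+\|K_2\|\le M$. Define

$$H=(\delta-K_2)^{-1}*K_1,\qquad(\delta-K_2)^{-1}=\delta+K_2+K_2*K_2+\cdots .$$

The series has total variation at most $1/(1-\|K_2\|)\le2$. Hence

$$\|H\|\le\frac{M-\|K_2\|}{1-\|K_2\|}\le2M-1,\qquad V(H)\le\lambda .$$

Finally, $\delta-H=(\delta-K_2)^{-1}*(\delta-\bar K)$, so that $\|H*f-f\|\le2b$. □

No condition on $f$ has been used in Lemmas 1–5. The tail condition enters here.

**LEMMA 6.** *Assume H1. If $M\ge1$ and $K_X$ is $(M,\kappa)$-tame, then*

$$Q_n(2M-1)\le C_M\big(\mathbf E\|K_X*\mu_n-f\|+C_f\sqrt{\kappa/n}\big).$$

PROOF. Partition $\mathbb R^d$ into unit lattice cubes $D_j$, and put $[K]=\sum_j\|K1_{D_j}\|_2$. For $u\ge0$, split both $K$ and $u$ over the cubes. The Cauchy–Schwarz inequality gives

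$$\int\sqrt{K^2*u}\le2^{d/2}[K]\sum_j\Big(\int_{D_j}u\Big)^{1/2}.\tag{10}$$

For $u=f$, the sum is finite by H1 and the Cauchy–Schwarz inequality. Taking $K$ uniform on a small ball, we see that $Q_n(1)\to0$.

Let $F_r=\{x:|x|\le r,\ f(x)\le r\}$ and $g_r=f1_{F_r}$. Fix $r_0$ with $\int g_{r_0}>0$. The supports of the functions $(K^21_{D_j})*g_{r_0}$ have bounded overlap. By (1), there is thus a $c_f>0$ such that

$$\int\sqrt{K^2*g_r}\ge c_f[K]\qquad\text{for all }K\text{ and all }r\ge r_0 .$$

For $u=f-g_r$, the sum in (10) tends to zero as $r\to\infty$. We can therefore choose $F=F_r$ so that $\int\sqrt{K^2*f}\le2V(K)$ for all $K$.

With this $F$, Lemma 5 gives $Q_n(2M-1)\le2\rho$ when $\rho\le1/C_0$. If $\rho>1/C_0$, the same bound holds as soon as $Q_n(1)\le1/C_0$, which is true for $n\ge n_0(f)$. Smaller $n$ are covered by enlarging $C_f$, since $Q_n\le1$. □

PROOF OF THEOREM 1. Enumerate a dense subset of $\{K:\|K\|\le M\}$. Let $K_X$ be its first member whose error is within $1/n$ of the infimum. This kernel is measurable and symmetric in the sample. It remains to make it tame.

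Let $J$ be the uniform density on the ball of radius $n^{-1/\alpha}$ about the origin. By H2, replacing $K_X$ by $J*K_X$ increases the error by at most $\|J*f-f\|\le C_f/n$. The new kernel has $L_1$ norm at most $M$ and $L_2$ norm at most $M\|J\|_2$.

Next, let $\theta(x)=(1-|x|/r)_+$. We have $|\theta(x-z)-\theta(x)|\le\min(1,|z|/r)$. Hence, for any kernel $K$,

$$\|(\theta K)*\mu_n-f\|\le\|K*\mu_n-f\|+\|K\|\int\min(1,|z|/r)\,\mu_n(dz)+\int\min(1,|z|/r)f(z)\,dz .\tag{11}$$

For $r=n^{1/\min(p,1)}$, both integrals have expectation at most $C_f/n$.

The kernel $\theta\cdot(J*K_X)$ is therefore $(M,C_f\log n)$-tame, with expected error at most $L_n(M)+C_fM/n$. Lemma 6 completes the proof.

This construction works for any $p>0$. To obtain the remark on large tails, choose $F$ with $\int_F\sqrt f$ above the given number, and use Lemma 5 and (1) in place of Lemma 6. The case $\rho>1/C_0$ is handled as before, because the modified $\Psi_n$ tends to zero. □

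PROOF OF THEOREM 2. Start from the same $K=K_X$. Put $k=\lceil(n/\log n)^{1/3}\rceil$ and $t_j=n^{3j}$. Let $j$ be the first index in $[k,2k)$ for which

$$\int_{t_j<|K|\le t_{j+1}}|K|\le M/k ,$$

and put $K'=K1_{\{|K|\le t_j\}}$. The set $U=\bigcup_i(X_i+\{|K|>t_{j+1}\})$ satisfies $t_j|U|\le M/n^2$. Outside $U$, the functions $K'*\mu_n$ and $K*\mu_n$ differ by at most $M/k$ in $L_1$. On $U$,

$$\int_U|K'*\mu_n-f|\le2t_j|U|+\frac{\int f\log_+f}{\log t_j}=O(1/k).$$

Also $\|K'\|_2^2\le Mn^{6k}$. By (11), $\theta K'$ is $(M,O(k\log n))$-tame, with expected error at most $L_n(M)+O(1/k)$. Lemma 6 gives the first inequality.

Apply that inequality at sample size $n^2$. We obtain a nonrandom $J$ with $\|J\|\le2M$ and

$$\|J*f-f\|+\frac1n\int\sqrt{J^2*f}\le C_ML_{n^2}(M)+O(n^{-1/2}).$$

By (1), $\|J\|_2=O(n)$. At sample size $n$, the kernel $\theta\cdot(J*K_X)$ is thus $(2M^2,O(\log n))$-tame. Its expected error is at most

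$$2ML_n(M)+C_ML_{n^2}(M)+O(n^{-1/2}).$$

Lemma 6 gives the second inequality. The last assertion follows from $r_{n^2}\le r_n$ and $L_n\le R_n\le Q_n$. □

## 5. Very smooth densities.

In this section and the next, $d=1$. When $\varphi$ crosses the noise level within a narrow range of frequencies, Lemma 1 gives a lower bound with no remainder.

**THEOREM 3.** *Let $f\in L_2$ be a density on the real line. Let $\inf_nT_n>0$ and $\varepsilon_n=\sqrt{T_n/n}\to0$. Suppose that, for every $\gamma\in(0,1)$,*

*(a) $\varepsilon_n^{-1}\min_{|t|\le(1-\gamma)T_n}|\varphi(t)|\to\infty$;*

*(b) $\|f-p_n\|=o(\varepsilon_n)$ for some $p_n\in L_1$ whose Fourier transform vanishes for $|t|>(1+\gamma)T_n$.*

*Then $\liminf_nL_n(M)/\varepsilon_n>0$ for every $M\ge1$.*

We need a few standard facts. Let $v_{a,b}$ be the even function that equals $1$ on $[0,a]$, vanishes beyond $b$, and is linear in between. Its inverse Fourier transform is $(\cos ax-\cos bx)/(\pi(b-a)x^2)$, whose $L_1$ norm is at most $C(1+\log(b/(b-a)))$. The Cauchy–Schwarz inequality and Parseval's identity give

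$$\|K\|\le\|\hat K\|_2+\|\hat K'\|_2 .\tag{12}$$

The formula for the fourth moment of an iid sum and Young's inequality give

$$\mathbf E\|U*(\mu_n-f)\|_4^4\le3n^{-2}\|f\|_2^2\|U\|_2^4+16n^{-3}\|U\|_4^4 .\tag{13}$$

Finally, on any measure space, Hölder's inequality gives

$$\|G\|_2^3\le\|G\|_1\|G\|_4^2 .\tag{14}$$

PROOF OF THEOREM 3. Suppose that $L_n(M)=o(\varepsilon_n)$ along a subsequence. Let $K=K_X$ be the near-minimizer used above, with Fourier transform $\psi$. Write $T=T_n$ and $v=v_{2T,3T}$. Apply Lemma 1, with $N$ equal to the $L_2$ norm, to the kernel whose transform is $\psi v$. This gives

$$\int|\psi v|^2\le C(M)\int|\psi v|^2|1-\psi v|^2 .\tag{15}$$

Let $\gamma\le1/4$ and $I=[-(1-\gamma)T,(1-\gamma)T]$. We have

$$|\varphi||1-\psi|\le\|K*\mu_n-f\|+M|\varphi_n-\varphi| .$$

By (a), $\mathbf E|1-\psi(t)|\to0$ uniformly on $I$. Recall that $|\psi|\le M$. With probability tending to one, the left side of (15) is thus at least $T$, while $I$ contributes $o(T)$ to the right side.

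The range $(1-\gamma)T<|t|<(1+2\gamma)T$ contributes at most $6\gamma TC(M)M^2(M+1)^2$. Fix $\gamma$ small enough, depending upon $M$. Then there is a $c_1>0$ such that

$$\mathbf P\Big\{\int_{|t|\ge(1+2\gamma)T}|\psi v|^2\ge c_1T\Big\}\to1 .\tag{16}$$

Let $\hat U=v-v_{(1+\gamma)T,(1+2\gamma)T}$ and $G=U*K*(\mu_n-f)$. By scaling, $\|U\|=O(1)$, $\|U\|_2^2=O(T)$ and $\|U\|_4^4=O(T^3)$. Since $U*p_n=0$,

$$\|G\|\le\|U\|\big(\|K*\mu_n-f\|+(M+1)\|f-p_n\|\big).$$

Hence $\mathbf E\|G\|=o(\varepsilon_n)$. On the other hand, $\|G\|_4\le M\|U*(\mu_n-f)\|_4$, so (13) gives $\mathbf E\|G\|_4^4=O(\varepsilon_n^4)$. By (14), $\|G\|_2/\varepsilon_n\to0$ in probability.

For $|t|\ge\inf_nT_n$, the variances of $\cos tX_1$ and $\sin tX_1$ add up to $1-|\varphi(t)|^2$, which is bounded away from zero. The Berry–Esseen theorem gives, uniformly in such $t$,

$$\mathbf P\{\sqrt n\,|\varphi_n(t)-\varphi(t)|\le r\}\le C(r+n^{-1/2}).$$

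Fix $r$ small. For large $n$, with probability at least $1/2$, the frequencies $T\le|t|\le3T$ at which this event occurs have measure at most $c_1T/(2M^2)$. If the event in (16) also occurs, then $2\pi\|G\|_2^2\ge r^2c_1T/(2n)$. This is a contradiction. □

Consider the symmetric stable densities, $\varphi(t)=e^{-|t|^\beta}$ with $0<\beta\le2$. Take $T_n=(\frac12\log n)^{1/\beta}$. Condition (a) is immediate. Condition (b) follows from (12), with $\hat p_n=\varphi\,v_{(1+\gamma/2)T_n,(1+\gamma)T_n}$. Thus, for large $n$,

$$L_n(M)\ge c(M,\beta)\,\frac{(\log n)^{1/(2\beta)}}{\sqrt n}.$$

If $\varphi$ is nonzero exactly on a bounded interval $(-T,T)$, the choice $T_n=T$ gives $L_n(M)\ge c/\sqrt n$ for large $n$. These are the rates that Devroye (1988a) obtained for nonrandom kernels.

## 6. Can the bound on the kernel be dropped?

It cannot, even for a very smooth density with all moments finite. The function

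$$\varphi(t)=\exp\big(1-(1+t^2)^{1/4}\big)$$

is the characteristic function of a normal variance mixture, because $(1+s)^{1/4}-1$ is a Bernstein function. Since $\varphi$ is a Schwartz function, the corresponding density $f$ satisfies H1 and H2.

**THEOREM 4.** *For this density, there are constants $c,C>0$ such that $R_n(\infty)\ge c\log n/\sqrt n$ for all large $n$, and such that, for all large $M$,*

$$\limsup_{n\to\infty}\frac{L_n(M)}{R_n(\infty)}\le Ce^{-cM}.$$

PROOF. Define $T>0$ by $\varphi(T)=n^{-1/2}$. Then $\sqrt T\sim\frac12\log n$, and $\varphi(aT)=n^{-\sqrt a/2+o(1)}$ for fixed $a>0$.

*Nonrandom kernels.* It suffices to consider a kernel $K$ with expected error $\varepsilon\le n^{-1/4}$. By Jensen's inequality, $\|K*f-f\|\le\varepsilon$, so $|\hat K-1|\varphi\le n^{-1/4}$. For large $n$, this forces $|\hat K|\ge1/2$ on $[-T/5,T/5]$.

Let $\hat U=\hat Kv_{T,2T}$ and $G=U*(\mu_n-f)$. Then $\|U\|_2^2\ge cT$ and $\mathbf E\|G\|\le C\varepsilon$. Moreover,

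$$\mathbf E\|G\|_2^2=\frac1{2\pi n}\int|\hat U|^2(1-\varphi^2)\ge\frac{\|U\|_2^2-C}n .$$

Fourier inversion gives $\|U\|_\infty^2\le CT\|U\|_2^2$. Hence (13) yields $\mathbf E\|G\|_4^4\le C\|U\|_2^4/n^2$. Apply (14) on the product of the sample space and the line:

$$\mathbf E\|G\|\ge c\|U\|_2/\sqrt n\ge c\sqrt{T/n}.$$

Thus $R_n(\infty)\ge c\sqrt{T/n}$.

*A random kernel.* Fix $\gamma\in(0,1/4)$ and put

$$\xi=\varphi_n-\varphi,\qquad u=v_{(1-2\gamma)T,(1-\gamma)T},\qquad v=v_{(1+\gamma)T,(1+2\gamma)T}.$$

Define a real kernel by $\hat K=v-u\xi/\varphi$. Then

$$\hat K\varphi_n-\varphi=(v-1)\varphi+(v-u)\xi-u\xi^2/\varphi .\tag{17}$$

For every $q\ge1$, the $q$-th absolute moments of $\xi(t)$ and $\xi'(t)$ are $O(n^{-q/2})$, uniformly in $t$. Also $|\varphi'|\le\varphi$. On the support of $u$, we have $1/\varphi\le n^{1/2-\eta}$ for some $\eta=\eta(\gamma)>0$ and all large $n$.

By (12) and Markov's inequality with a large $q$, the inverse transform of $u\xi/\varphi$ has $L_1$ norm at most $1$, except with probability $O(1/n)$. On the exceptional event we use the zero kernel, whose error is $1$. The resulting kernel always has norm at most $1+C\log(1/\gamma)$.

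By (12) again, the first and third terms of (17) contribute $o(n^{-1/2})$ to the expected $L_1$ error. The function $v-u$ is supported on a set of measure $8\gamma T$, and its slope is at most $1/(\gamma T)$. The second term therefore contributes at most $C\sqrt{(\gamma T+1/(\gamma T))/n}$. We conclude that

$$\limsup_{n\to\infty}\sqrt{n/T}\;L_n\big(1+C\log(1/\gamma)\big)\le C\sqrt\gamma ,$$

with $C$ independent of $\gamma$. Now choose $\gamma$ so that $1+C\log(1/\gamma)=M$. □

In this example the remainder in Theorem 1 is negligible compared with $R_n(\infty)$. For large $M$, the best constant in Theorem 1 therefore lies between $e^{c_1M}$ and $e^{c_2M\log M}$, with $c_1,c_2>0$. We have not closed this gap. Nor do we know whether the remainder, or the conditions H1 and H2, can be removed in general.
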